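\documentclass[12pt,leqno]{article}
\usepackage{amsmath,amsfonts,amssymb,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\id}{\mathbf{1}}
\newcommand{\Proj}{\mathrm{Proj}}
\newenvironment{pf}[1][Proof]{\noindent{\it #1: }}{\hfill{\it Q.E.D.}\par\medskip}

\title{Time-Inconsistent Stochastic Control beyond the Linear--Quadratic Case: Existence and Uniqueness of Equilibrium for a Scalar Wealth Equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

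\begin{document}
\maketitle

\begin{abstract}
We study open-loop equilibria of a non-Markovian time-inconsistent control problem. The state is a scalar wealth process with a bounded random interest rate and risk premium, and the control is subject to convex constraints. The objective combines convex costs, general discounting, and a nonlinear function of the current state and the expected terminal state. We assume Lipschitz marginal costs, a strongly convex terminal cost, and bounded volatility of the expected growth of the bank account. Under either a monotonicity condition in the current state or strong convexity in the control, we prove that there is exactly one equilibrium on any horizon. It is the limit of the Nash equilibria of games among finitely many selves, which exist and are unique for fine partitions. For mean--variance selection with a Lipschitz wealth-dependent risk tolerance, the equilibrium exists, is unique and is Lipschitz in initial wealth in all such markets (random endowments allowed) if and only if the risk tolerance is nondecreasing. Finally, we show that the mean--variance uniqueness theorem of Hu, Jin and Zhou fails for an interest rate that is merely bounded and adapted.
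\end{abstract}

{\bf AMS subject.} 93E20, 60H10, 91G10, 91A15

\section{Introduction}

A plan that is optimal today need not be optimal tomorrow. The three classical causes are non-exponential discounting, a nonlinear function of an expectation in the objective, and preferences that depend on the current state. Since Strotz \cite{Strotz}, such problems have been treated as games among the successive selves of the decision maker.

Much of the continuous-time theory concerns feedback equilibria. Yong \cite{Yong} and Bj\"ork, Khapko and Murgoci \cite{BKM} derive equilibrium HJB equations. Bj\"ork, Murgoci and Zhou \cite{BMZ} pose the mean--variance problem with a general wealth-dependent risk aversion, and solve it when risk aversion is inversely proportional to wealth. Recently L\"u, Ma and Wang \cite{LMW} proved global well-posedness for Markovian problems with controlled diffusion whose costs depend on the initial time; they note that their reduction does not apply when the initial state enters the cost. Possama\"i and Rodriguez Polo \cite{PR} study state dependence in a weak formulation.

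Hu, Jin and Zhou \cite{HJZ12} introduced open-loop equilibria for a non-Markovian linear--quadratic (LQ) problem. In \cite{HJZ17} they characterize them and prove uniqueness in two scalar cases: deterministic coefficients, given a solution of a Riccati system, and mean--variance selection in a complete market with a deterministic interest rate. They regard uniqueness as a test of the definition itself, and they leave general LQ and non-LQ problems open. Later work covers cone constraints with a deterministic rate \cite{HHL}, stochastic volatility \cite{YW}, and a random rate in a complete market with constant risk aversion \cite{WW,Wang}. For nonlinear problems there are a maximum principle \cite{DH} and a solvability result on short horizons \cite{Ham1}.

The global results on open-loop equilibria just mentioned start from an ansatz and solve Riccati-type equations. When a random interest rate is combined with state-dependent risk aversion, these become a coupled system of quadratic backward stochastic differential equations (BSDEs). To our knowledge this case has remained open even in a complete market. With non-quadratic costs, nonlinear risk tolerance or general convex constraints, no such ansatz is available.

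In this paper we prove existence and uniqueness, on an arbitrary horizon, for a class of problems that has all these features and all three causes of time inconsistency. The state is scalar and follows a linear wealth equation with bounded random interest rate and risk premium. The running and terminal costs are convex with Lipschitz derivatives, and the terminal cost is strongly convex. The objective as a whole need not be convex in the control. There are two structural conditions: the expected growth of the bank account has bounded volatility, and the state-dependent term is monotone unless the control cost is strongly convex. No smallness is assumed.

We also prove that the game with finitely many selves has exactly one Nash equilibrium when the partition is fine, and that these equilibria converge to the equilibrium of \cite{HJZ12}. For this class of problems, the infinitesimal definition therefore describes the limit of the finite games. Earlier convergence results of this kind include \cite{Cz} for constant risk aversion and \cite{Yong,Des} for Markovian feedback equilibria. Finally, we show in the mean--variance model that neither structural condition can be dropped. Monotonicity of the risk tolerance is necessary for Lipschitz well-posedness in all markets, and a bounded interest rate with three values can produce a whole line of equilibria.

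The proof rests on one linear estimate. The difference of two equilibria solves a linear problem whose control weight is unbounded and depends on the two equilibria. We bound the ratio of adjoint to state in this problem independently of that weight. Bounding such a ratio in order to pass from short to long horizons is the strategy of Ma, Wu, Zhang and Zhang \cite{MWZZ} for scalar forward--backward equations. Here there are several backward components. Positivity of the state lets one of them dominate the others, and division by the expected growth of the bank account gives the state-dependent term a favourable sign. We also use a change of measure as in \cite{HJZ12}, the method of continuation \cite{HP}, and differentiation along the diagonal as in \cite{Ham2}.

Section \ref{s2} formulates the problem and Section \ref{s3} characterizes equilibria. Section \ref{s4} contains the main theorems, and Section \ref{s5} proves the linear estimate. Section \ref{s6} treats mean--variance selection and Section \ref{s7} concludes. Two computations are given in appendices.

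\section{Problem Formulation}\label{s2}

Let $W$ be a $d$-dimensional Brownian motion on $[0,T]$ with augmented filtration $(\cF_t)$, and write $\E_t=\E[\,\cdot\,|\cF_t]$. ``Adapted'' means progressively measurable, and ``a.e.'' refers to $ds\otimes d\mathbb P$. We use the following notation.

\begin{center}
\begin{tabular}{rl}
$M'$: & the transpose of $M$ (derivatives are shown by subscripts).\\
$\|\cdot\|$: & the $L^2$ norm of a random variable, or of a process on its time interval.\\
$\cH$: & the space of adapted $\R^d$-valued $u$ on $[0,T]$ with $\|u\|<\infty$.\\
$\Proj_K$: & the Euclidean projection onto a closed convex set $K$.
\end{tabular}
\end{center}

The state is real valued and satisfies
\begin{equation}\label{state}
dX_s=[r_sX_s+\theta_s'u_s+b_s]ds+[u_s+\sigma_s]'dW_s,\qquad X_0=x_0 .
\end{equation}
The admissible controls are $\cU=\{u\in\cH: u_s\in K_s \text{ a.e.}\}$. At time $t$, with state $X_t=x_t$, the controller wishes to minimize
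\begin{equation}\label{cost}
\begin{aligned}
J(t,x_t;u)={}&\E_t\Big[\int_t^T\lambda(t,s)\big(\ell(s,X_s)+c(s,u_s)\big)ds+\lambda(t,T)g(X_T)\Big]\\
&+F\big(t,x_t,\E_t[X_T]\big).
\end{aligned}
\end{equation}
The functions $\ell,c,g,F$ may be random. They are jointly measurable, $\ell,c,F$ are adapted, and $g$ is $\cF_T$-measurable. Fix $L\ge1$. Our standing assumptions are the following.

\begin{itemize}
\item[(A1)] $r,\theta,b,\sigma$ are adapted, $|r|,|\theta|\le L$, and $\|b\|+\|\sigma\|<\infty$. Each $K_s(\omega)\subset\R^d$ is closed, convex and contains $0$, and $\Proj_{K_s}(v)$ is adapted for each $v\in\R^d$.
\item[(A2)] $\lambda$ and its derivative $\partial_1\lambda$ in the first variable are deterministic and continuous on $\{0\le t\le s\le T\}$, with $\lambda(s,s)=1$, $L^{-1}\le\lambda\le L$ and $|\partial_1\lambda|\le L$. The functions $\ell(s,\cdot)$, $c(s,\cdot)$, $g$ are convex with $L$-Lipschitz derivatives, and $g(x)-x^2/(2L)$ is convex. At the origin, their values are integrable and their derivatives are square integrable.
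\item[(A3)] $F(t,x,y)$ is differentiable in $y$. The derivative $F_y$ is continuous in $t$ and $L$-Lipschitz in each of $x$ and $y$, and $\E\sup_t|F_y(t,0,0)|^2<\infty$.
\end{itemize}

Set $\Phi_{t,s}=\exp(\int_t^sr_vdv)$ and $a_s=\E_s[\Phi_{s,T}]$, the expected growth of the bank account. Then $e^{-LT}\le a\le e^{LT}$, and martingale representation defines $\nu$ and $\eta$ through
\begin{equation}\label{a}
da_s=a_s(-r_sds+\nu_s'dW_s),\qquad \eta_s=\theta_s+\nu_s .
\end{equation}
The two structural conditions are:
\begin{itemize}
\item[(A4)] $|\nu|\le L$ a.e.
\item[(A5)] Either (a) $F_y(t,x,y)$ is nonincreasing in $x$, or (b) $c(s,u)-|u|^2/(2L)$ is convex in $u$.
\end{itemize}
Throughout, $C$ denotes a positive constant that depends only on $L$ and $T$ and may change from line to line.

If $r$ is deterministic, then $\nu=0$. More generally, let $r$ be a bounded Lipschitz function of a diffusion with Lipschitz coefficients and bounded volatility. Its Malliavin derivative has $\E_s|\mathbf D_sr_v|$ bounded, and the Clark--Ocone formula gives $a_s\nu_s=\E_s[\Phi_{s,T}\int_s^T\mathbf D_sr_v\,dv]$. So (A4) holds for a suitable $L$.

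For $u,v\in\cU$ put $u^{t,\varepsilon,v}=u+(v-u)\id_{[t,t+\varepsilon)}$. We use the definition of \cite{HJZ17}, adapted to constraints as in \cite{HHL}.

\begin{definition}\label{def}
A control $u\in\cU$ with state $X$ is an equilibrium if, for all $t\in[0,T)$ and $v\in\cU$, and along every sequence $\varepsilon\downarrow0$,
$$\liminf_{\varepsilon\downarrow0}\frac{J(t,X_t;u^{t,\varepsilon,v})-J(t,X_t;u)}{\varepsilon}\ge0\quad a.s.$$
\end{definition}

A partition $\cP=\{0=t_0<\dots<t_n=T\}$, with mesh $|\cP|$, defines a game in which the $i$th self chooses the control on $[t_i,t_{i+1})$.

\begin{definition}
A control $u\in\cU$ with state $X$ is a Nash equilibrium for $\cP$ if $J(t_i,X_{t_i};u^{t_i,t_{i+1}-t_i,v})\ge J(t_i,X_{t_i};u)$ a.s., for all $i<n$ and $v\in\cU$.
\end{definition}

The system $dX=[AX+B'\tilde u+b]ds+[D\tilde u+\sigma]'dW$, with bounded adapted $A,B,D$ and uniformly positive definite $D'D$, has the form (\ref{state}). Take $r=A$, $u=D\tilde u$, $\theta=D(D'D)^{-1}B$, and let $K_s$ be the range of $D_s$. The objective of \cite{HJZ12,HJZ17} has quadratic $\ell,c,g$, $\lambda=1$ and $F=-\frac12hy^2-(\mu_1x+\mu_2)y$. Condition (A5)(a) then reads $\mu_1\ge0$, and $h$ is arbitrary.

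\section{Characterization of Equilibrium Controls}\label{s3}

In this section we assume (A1)--(A4). We first record some elementary estimates. Let
\begin{equation}\label{hom}
dY_s=[r_sY_s+\theta_s'w_s]ds+w_s'dW_s,\qquad s\in[t,t_1],
\end{equation}
with $Y_t$ and $w$ square integrable, and put $\cN_t=(Y_t^2+\E_t\int_t^{t_1}|w_s|^2ds)^{1/2}$. If $t_1-t$ is below a threshold depending only on $L$ and $T$, then
\begin{equation}\label{short}
\E_t\sup_{[t,t_1]}Y^2\le C\cN_t^2,\quad |\E_tY_{t_1}-Y_t|\le C\sqrt{t_1-t}\,\cN_t,\quad \E_tY_{t_1}^2\ge\tfrac12\cN_t^2 .
\end{equation}
The first bound is standard. It shows that the drift integral has conditional second moment at most $C(t_1-t)\cN_t^2$. The other two follow, since $\E_t(Y_t+\int_t^{t_1}w'dW)^2=\cN_t^2$.

Let $\Gamma$ be a square-integrable $\cF_T$-measurable variable and $\psi$ a square-integrable adapted process. For each $t$, let $(p(\cdot;t),k(\cdot;t))$ solve on $[t,T]$
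\begin{equation}\label{flow}
dp(s;t)=-[r_sp(s;t)+\lambda(t,s)\psi_s]ds+k(s;t)'dW_s,\quad p(T;t)=\lambda(t,T)\Gamma .
\end{equation}
Thus $p(s;t)=\E_s[\lambda(t,T)\Phi_{s,T}\Gamma+\int_s^T\lambda(t,v)\Phi_{s,v}\psi_vdv]$. Define
$$q_s=\E_s\Big[\partial_1\lambda(s,T)\Phi_{s,T}\Gamma+\int_s^T\partial_1\lambda(s,v)\Phi_{s,v}\psi_vdv\Big],$$
and let $(p,k)$ solve the single BSDE
\begin{equation}\label{diag}
dp_s=-[r_sp_s+\psi_s-q_s]ds+k_s'dW_s,\qquad p_T=\Gamma .
\end{equation}

\begin{lemma}\label{ldiag}
We have $p_t=p(t;t)$. With $\Xi=|\Gamma|+\int_0^T|\psi_s|ds$,
$$\E_t\int_t^{t+\varepsilon}\big(|p(s;t)-p_s|^2+|k(s;t)-k_s|^2\big)ds\le C\varepsilon^2\,\E_t[\Xi^2].$$
\end{lemma}
\begin{pf}
Insert the definition of $q$ in $p_t=\E_t[\Phi_{t,T}\Gamma+\int_t^T\Phi_{t,s}(\psi_s-q_s)ds]$. Fubini's theorem and the identity $1-\int_t^v\partial_1\lambda(s,v)ds=\lambda(t,v)$ give the first claim. Hence $e_s=p(s;t)-p_s$ satisfies $|e_s|\le C(s-t)\E_s\Xi$. Also $|q_s|\le C\E_s\Xi$, and
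$$\int_t^{t+\varepsilon}(k(s;t)-k_s)'dW_s=e_{t+\varepsilon}+\int_t^{t+\varepsilon}[r_se_s+(\lambda(t,s)-1)\psi_s+q_s]ds .$$
The right side is at most $C\varepsilon\sup_{s\ge t}\E_s\Xi$ in absolute value. It\^o's isometry and Doob's inequality finish the proof.
\end{pf}

Given $u\in\cH$ with state $X$, take $\Gamma=g_x(X_T)$ and $\psi_s=\ell_x(s,X_s)$, and set
\begin{align*}
m_s&=\E_s[X_T],\qquad \xi_s=F_y(s,X_s,m_s),\\
\Lambda(s;t)&=\lambda(t,s)c_u(s,u_s)+\theta_sp(s;t)+k(s;t)+a_s\eta_s\xi_t,\\
\Lambda_s&=c_u(s,u_s)+\theta_sp_s+k_s+a_s\eta_s\xi_s .
\end{align*}
For a partition $\cP$, let $\Lambda^\cP_s=\Lambda(s;t_i)$ on $[t_i,t_{i+1})$. With the integrable variable $\Theta=\Xi^2+\int_0^T|c_u(s,u_s)|^2ds$, Lemma \ref{ldiag} yields
\begin{equation}\label{close}
\E_t\int_t^{t+\varepsilon}|\Lambda(s;t)-\Lambda_s|^2ds\le C\,\E_t\Big[\varepsilon^2\Theta+\int_t^{t+\varepsilon}|\xi_s-\xi_t|^2ds\Big].
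\end{equation}
The process $\xi$ is continuous and $\E\sup_s\xi_s^2<\infty$. So for every $t$ the right side is a.s.\ $o(\varepsilon)$.

\begin{proposition}\label{expand}
There is $\varepsilon_0>0$, depending only on $L$ and $T$, such that if $\varepsilon\le\varepsilon_0$ and $w\in\cH$ vanishes outside $[t,t+\varepsilon)$, then
$$\mathcal R=J(t,X_t;u+w)-J(t,X_t;u)-\E_t\int_t^{t+\varepsilon}\Lambda(s;t)'w_sds$$
satisfies $C^{-1}\E_t\int_t^{t+\varepsilon}|w|^2ds\le\mathcal R\le C\,\E_t\int_t^{t+\varepsilon}|w|^2ds$.
\end{proposition}
\begin{pf}
The change $Y$ in the state solves (\ref{hom}) with $Y_t=0$ and $t_1=t+\varepsilon$, and $Y_s=\Phi_{t_1,s}Y_{t_1}$ afterwards. It\^o's formula for $p(s;t)Y_s$ and for $a_sY_s$ gives
\begin{align*}
\E_t\Big[\lambda(t,T)\Gamma Y_T+\int_t^T\lambda(t,s)\psi_sY_sds\Big]&=\E_t\int_t^{t_1}(\theta_sp(s;t)+k(s;t))'w_sds,\\
\E_tY_T=\E_t[a_{t_1}Y_{t_1}]&=\E_t\int_t^{t_1}a_s\eta_s'w_sds .
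\end{align*}
Hence $\mathcal R$ is the sum of the first-order Taylor remainders of the four terms in (\ref{cost}). Those of $\ell$, $c$ and $g$ are nonnegative and at most $C\cN_t^2$. That of $g$ is at least $\E_tY_T^2/(2L^2)\ge C^{-1}\cN_t^2$, by (\ref{short}). That of $F$ is bounded in absolute value by $L|\E_tY_T|^2\le C\varepsilon\cN_t^2$.
\end{pf}

We can now extend \cite[Theorem 3.5]{HJZ17} and its constrained version in \cite{HHL} to our setting.

\begin{theorem}\label{char}
Assume (A1)--(A4). A control $u\in\cU$ is an equilibrium if and only if, a.e.,
\begin{equation}\label{vi}
\Lambda_s'(v-u_s)\ge0\quad\text{for all }v\in K_s .
\end{equation}
If $|\cP|\le\varepsilon_0$, then $u$ is a Nash equilibrium for $\cP$ if and only if (\ref{vi}) holds with $\Lambda^\cP$ in place of $\Lambda$.
\end{theorem}
\begin{pf}
Under (\ref{vi}), the lower bound in Proposition \ref{expand} and Young's inequality give, for every $v\in\cU$,
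$$J(t,X_t;u^{t,\varepsilon,v})-J(t,X_t;u)\ge-C\,\E_t\int_t^{t+\varepsilon}|\Lambda(s;t)-\Lambda_s|^2ds=o(\varepsilon).$$

Conversely, let $u$ be an equilibrium, $v\in\cU$ and $w=v-u$. By the upper bound and (\ref{close}), there is a constant $C_1$ such that
$$J(t,X_t;u^{t,\varepsilon,v})-J(t,X_t;u)\le\E_t\int_t^{t+\varepsilon}Z_sds+o(\varepsilon),\qquad Z=\Lambda'w+C_1|w|^2 .$$
Lebesgue's differentiation theorem for $L^1(\Omega)$-valued functions shows that $\varepsilon^{-1}\E_t\int_t^{t+\varepsilon}Z_sds\to Z_t$ in $L^1$ for almost every $t$, hence a.s.\ along a sequence. So $Z\ge0$ a.e. Now choose $v=\Proj_K(u-\Lambda/(2C_1))$. The projection inequality gives $\Lambda'w\le-2C_1|w|^2$, so $Z\le-C_1|w|^2$ and $w=0$. This is (\ref{vi}).

For a partition, sufficiency follows directly from the lower bound in Proposition \ref{expand}. Necessity follows from the upper bound with $v=\Proj_K(u-\Lambda^\cP/(2C_1))$.
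\end{pf}

Two features of this proof will matter. First, sufficiency at time $t$ uses only a bound for $\nu$ on some interval $[t,t+\varepsilon]$. Second, suppose that $K_s$ is the range of a bounded adapted matrix $D_s$. The perturbations $w=Dz$, with $z$ a constant rational vector, already give $\Lambda'Dz+C_1|Dz|^2\ge0$. Hence $D'\Lambda=0$, which is (\ref{vi}). So Definition \ref{def} is then equivalent to that of \cite{HJZ17}, which tests fewer perturbations.

\section{Existence and Uniqueness on an Arbitrary Horizon}\label{s4}

The following two theorems are our main results.

\begin{theorem}\label{main}
Assume (A1)--(A5). For every $x_0\in\R$ there is exactly one equilibrium $u^*\in\cU$. If $(X^*,u^*)$ and $(\bar X^*,\bar u^*)$ are the equilibrium pairs from $x_0>\bar x_0$, then
$$\|u^*-\bar u^*\|\le C(x_0-\bar x_0),\qquad X_s^*>\bar X_s^*\ \text{ for all }s\in[0,T],\ a.s.$$
\end{theorem}

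\begin{theorem}\label{games}
Assume (A1)--(A5). There is $\varepsilon_1>0$, depending only on $L$ and $T$, such that every partition with $|\cP|\le\varepsilon_1$ has exactly one Nash equilibrium $u^\cP$. Moreover, $\|u^\cP-u^*\|\to0$ as $|\cP|\to0$. If $F_y$ does not depend on $t$, then $\|u^\cP-u^*\|=O(|\cP|^{1/2})$.
\end{theorem}

Both rest on a linear estimate, which is proved in Section \ref{s5}. Let $G$ be $\cF_T$-measurable, let $Q,h,\mu$ be adapted, and let $\rho\in\{0,1/L\}$. Suppose that
\begin{equation}\label{coef}
L^{-1}\le G\le L,\quad 0\le Q\le L,\quad |h|,|\mu|\le L,\quad\text{and}\quad \mu\ge0\ \text{ if }\rho=0 .
\end{equation}
Given $X_0\in\R$ and $u\in\cH$, let $dX=[rX+\theta'u]ds+u'dW$ and $m_s=\E_sX_T$. Let $(p,k)$ solve (\ref{diag}) with $\Gamma=GX_T$ and $\psi=QX$, and put
\begin{equation}\label{lin}
\cL=\theta p+k-a\eta(hm+\mu X).
\end{equation}
This process is linear in $(X_0,u)$, and standard estimates give $\|\cL\|\le C(|X_0|+\|u\|)$.

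\begin{theorem}\label{key}
Assume (A1), (A2), (A4) and (\ref{coef}). If $f\in\cH$ and
\begin{equation}\label{ineq}
u'(\cL-f)\le-\rho|u|^2\quad a.e.,
\end{equation}
then $\|u\|\le C(|X_0|+\|f\|)$. If moreover $f=0$ and $X_0>0$, then a.s.\ $X>0$ on $[0,T]$.
\end{theorem}

\begin{pf}[Proof of Theorem \ref{main}]
Say that $u\in\cU$ solves the problem with forcing $f\in\cH$ if (\ref{vi}) holds with $\Lambda-f$ in place of $\Lambda$.

{\it Step 1: stability.} Let $u$ and $\bar u$ be solutions for the data $(x_0,f)$ and $(\bar x_0,\bar f)$, and let $\Delta$ denote differences. Using difference quotients, write
$$\Delta g_x=G\,\Delta X_T,\qquad\Delta\ell_x=Q\,\Delta X,\qquad\Delta\xi=-h\,\Delta m-\mu\,\Delta X .$$
Where a denominator vanishes, we take the quotient to be $1$ for $G$ and $0$ for the others. Take $\rho=0$ under (A5)(a) and $\rho=1/L$ under (A5)(b). Then (\ref{coef}) holds, $\Delta u'\Delta c_u\ge\rho|\Delta u|^2$, and $\Delta\Lambda=\Delta c_u+\cL$, where $\cL$ is built from $(\Delta x_0,\Delta u)$.

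Test each variational inequality with the other control and add. This gives $\Delta u'(\Delta\Lambda-\Delta f)\le0$, and hence (\ref{ineq}). By Theorem \ref{key},
\begin{equation}\label{stab}
\|\Delta u\|\le C(|\Delta x_0|+\|\Delta f\|),
\end{equation}
and $\Delta X>0$ if $\Delta f=0$ and $\Delta x_0>0$. In view of Theorem \ref{char}, only existence remains.

{\it Step 2: existence.} Fix $x_0$. For $\kappa\in[0,1]$, replace $(\lambda,F)$ by $(1-\kappa+\kappa\lambda,\kappa F)$. This preserves (A1)--(A5). Let $\cA_\kappa:\cH\to\cH$ be the resulting map $u\mapsto\Lambda$. It is Lipschitz, and $\cA_\kappa=\cA_0+\kappa(\cA_1-\cA_0)$.

For $\kappa=0$ and any two controls, It\^o's formula for $\Delta p\,\Delta X$ gives
$$\E\int_0^T\Delta u'\Delta\Lambda\,ds\ge\E[G\,\Delta X_T^2]\ge C^{-1}\|\Delta u\|^2 .$$
The last inequality holds because $(\Delta X,\Delta u)$ solves a linear BSDE with bounded coefficients and terminal value $\Delta X_T$. Thus $\cA_0$ is strongly monotone, and $u\mapsto\Proj_K(u-\epsilon(\cA_0u-f))$ is a contraction for small $\epsilon>0$. Its fixed point solves the problem for $\kappa=0$ with forcing $f$.

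Suppose that the problem for some $\kappa$ is solvable for every $f$. By (\ref{stab}), the solution map $S_\kappa$ is Lipschitz with a constant independent of $\kappa$. Hence $u\mapsto S_\kappa(f-\epsilon(\cA_1u-\cA_0u))$ is a contraction for all $\epsilon$ below a threshold independent of $\kappa$. Its fixed point solves the problem for $\kappa+\epsilon$. After finitely many steps we reach $\kappa=1$, and we take $f=0$.
\end{pf}

\begin{pf}[Proof of Theorem \ref{games}]
Repeat Step 1 with $\Lambda^\cP$, but now let $(h,\mu)$ equal, on $[t_i,t_{i+1})$, the difference quotients at time $t_i$. Then (\ref{coef}) still holds, and $\Delta\Lambda^\cP=\Delta c_u+\cL+e$, where on $[t_i,t_{i+1})$
\begin{align*}
e_s={}&(\lambda(t_i,s)-1)\Delta c_u+\theta_s(\Delta p(s;t_i)-\Delta p_s)+\Delta k(s;t_i)-\Delta k_s\\
&+a_s\eta_s\big[h_s(\Delta m_s-\Delta m_{t_i})+\mu_s(\Delta X_s-\Delta X_{t_i})\big].
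\end{align*}
Any It\^o process $dY=Y^1ds+(Y^2)'dW$ satisfies
\begin{equation}\label{incr}
\sum_i\E\int_{t_i}^{t_{i+1}}|Y_s-Y_{t_i}|^2ds\le C|\cP|\,(\|Y^1\|^2+\|Y^2\|^2).
\end{equation}
Apply this to $\Delta X$ and $\Delta m$, and apply Lemma \ref{ldiag} to $(G\Delta X_T,Q\Delta X)$. We obtain
$$\|e\|\le C|\cP|^{1/2}(|\Delta x_0|+\|\Delta u\|).$$
This bound holds for any two controls, so $u\mapsto\Lambda^\cP$ is Lipschitz. For two solutions, Theorem \ref{key} applies with forcing $\Delta f-e$. If $|\cP|\le\varepsilon_1$ for a small $\varepsilon_1\le\varepsilon_0$, the term $e$ is absorbed and (\ref{stab}) follows. Step 2 is unchanged, because $\Lambda^\cP=\Lambda$ when $\kappa=0$. Theorem \ref{char} now gives existence and uniqueness of $u^\cP$.

Finally, $u^*$ solves the problem for $\cP$ with forcing $\Lambda^\cP-\Lambda$, evaluated at $u^*$. By (\ref{stab}) and (\ref{close}),
$$\|u^\cP-u^*\|^2\le C|\cP|\,\E\Theta+C\sum_i\E\int_{t_i}^{t_{i+1}}|\xi_s-\xi_{t_i}|^2ds ,$$
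where $\Theta$ and $\xi$ belong to $u^*$. The right side tends to zero by dominated convergence. If $F_y$ does not depend on $t$, it is $O(|\cP|)$ by (\ref{incr}).
\end{pf}

\section{Proof of the Linear Estimate}\label{s5}

We first turn the inequality (\ref{ineq}) into a linear equation. On $\{u\ne0\}$ put $\Pi=uu'/|u|^2$ and $R=u'(f-\cL)/|u|^2$. On $\{u=0\}$ put $\Pi=0$ and $R=\rho$. Then $\Pi$ is an adapted orthogonal projection, $R\ge\rho$ is finite but possibly unbounded, and
\begin{equation}\label{eq}
u=\Pi u,\qquad Ru+\Pi(\cL-f)=0\quad a.e.
\end{equation}
From now on we freeze $(\Pi,R)$ and let $X$, $u$ and $f$ vary.

The values of $p,k,q,m,\cL$ on $[t,T]$ depend only on $X$ on $[t,T]$. A {\it solution on $[t,T]$} is a pair consisting of a square-integrable $\cF_t$-measurable $X_t$ and a square-integrable adapted $u$ that satisfy (\ref{eq}) on $[t,T]$. We call it {\it positive} if $f=0$, $X>0$ on $[t,T]$, and $p/X$ lies between two positive constants. The next lemma shows that these constants can be chosen universally.

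\begin{lemma}\label{ratio}
There is $N$, depending only on $L$ and $T$, such that every positive solution on $[t,T]$ satisfies, for $s\in[t,T]$,
$$N^{-1}X_s\le p_s\le NX_s,\qquad \E_s\Big[X_T+\int_s^TQ_vX_vdv\Big]\le NX_s .$$
\end{lemma}
\begin{pf}
All terms in the formula for $p_s=p(s;s)$ are nonnegative. Therefore
\begin{equation}\label{dom}
|q_s|\le L^2p_s,\qquad 0<m_s\le\E_s\Big[X_T+\int_s^TQ_vX_vdv\Big]\le Cp_s .
\end{equation}
So it suffices to bound $M=p/(aX)$ from both sides. Put
$$z=\frac kp-\nu-\frac uX,\quad \gamma=1-\frac{ahm}p,\quad\zeta=\frac{aM}{aM+R},\quad\chi=\frac{a\mu}{aM+R}-\zeta\gamma .$$
Then $0<\zeta\le1$, and $|\gamma|\le C$ by (\ref{dom}). Since either $\mu\ge0$ or $R\ge1/L$,
\begin{equation}\label{chi}
-C\le\chi\le C+L/M .
\end{equation}
In particular $\chi$ is bounded. By Girsanov's theorem, there is an equivalent probability $\mathbb Q$ under which
$$d\tilde W=dW-[\nu+(\chi-\zeta)\Pi\eta]ds$$
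is a Brownian motion on $[t,T]$. Let $\beta=r-q/p+\chi|\Pi\eta|^2$. It\^o's formula and (\ref{eq}) give (see Appendix A)
\begin{equation}\label{M}
\begin{aligned}
dM&=\big[-Q/a-\beta M+\zeta M|\Pi z|^2\big]ds+Mz'd\tilde W,\\
dM^{-1}&=M^{-1}\big[Q/(aM)+\beta+|z|^2-\zeta|\Pi z|^2\big]ds-M^{-1}z'd\tilde W,
\end{aligned}
\end{equation}
with $M_T=G$.

By (\ref{dom}) and (\ref{chi}), $\beta\ge-C$. Also $|z|^2\ge\zeta|\Pi z|^2$. Hence $e^{Cs}M_s^{-1}$ is a bounded local $\mathbb Q$-submartingale, and so a submartingale. It follows that $M^{-1}\le Le^{CT}$. With this universal bound, (\ref{chi}) gives $\beta\le C$ for a new $C$. The first equation in (\ref{M}) then shows that $e^{Cs}(1+M_s)$ is a bounded $\mathbb Q$-submartingale. Hence $M\le(1+L)e^{CT}$.
\end{pf}

\begin{pf}[Proof of Theorem \ref{key}]
Consider the following two statements about a time $t$.
\begin{itemize}
\item[(i)] There is a positive solution on $[t,T]$ with $X_t=1$.
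\item[(ii)] Every solution on $[t,T]$, for any forcing $f$, satisfies $\|u\|\le B_t(\|X_t\|+\|f\|)$.
\end{itemize}
They hold at $t=T$ with $B_T=0$. We will find $\delta>0$, depending only on $L$ and $T$, such that if they hold at $t_1$, then they hold at $t_0=(t_1-\delta)^+$ with $B_{t_0}\le C(1+B_{t_1})^2$. After finitely many steps they hold at $0$. Then (ii) is the required estimate. It also implies that a solution with $f=0$ is $X_0$ times the solution in (i), which proves the last claim of the theorem.

{\it Step 1: coercivity.} Let $(\bar X,\bar u)$ be the solution in (i) at $t_1$. Given square-integrable $X_{t_0}$ and $u$ on $[t_0,t_1]$, {\it extend} $u$ to $[t_1,T]$ by $X_{t_1}\bar u$. Applying (ii) to truncations of $X_{t_1}$ gives $\|X_{t_1}\bar u\|\le B_{t_1}\|X_{t_1}\|$. So extension is a bounded linear operation, and the extended pair solves (\ref{eq}) with $f=0$ on $[t_1,T]$. By Lemma \ref{ratio}, it satisfies, for $s\in[t_0,t_1]$,
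\begin{equation}\label{ext}
p_{t_1}X_{t_1}\ge N^{-1}X_{t_1}^2,\qquad|p_s|+|q_s|+|m_s|\le C\,\E_s\sup_{[s,t_1]}|X| .
\end{equation}
Note that $C$ does not depend on $B_{t_1}$.

Put $\cN_s=(X_s^2+\E_s\int_s^{t_1}|u|^2dv)^{1/2}$. It\^o's formula for $pX$ gives
\begin{align*}
&p_sX_s+\E_s\int_s^{t_1}u'\cL\,dv\\
&\qquad=\E_s\Big[p_{t_1}X_{t_1}+\int_s^{t_1}\big(QX^2-qX-a\,u'\eta\,(hm+\mu X)\big)dv\Big].
\end{align*}
By (\ref{short}), (\ref{ext}) and the Cauchy--Schwarz inequality, the right side is at least $(\frac1{2N}-C\sqrt\delta)\cN_s^2$. So for small $\delta$, every extended pair satisfies
\begin{equation}\label{coer}
\frac{\cN_s^2}{4N}\le p_sX_s+\E_s\int_s^{t_1}u'\cL\,dv,\qquad|p_s|\le C\cN_s,\qquad s\in[t_0,t_1].
\end{equation}

{\it Step 2: proof of (ii).} Let $(X,u)$ be a solution on $[t_0,T]$ with forcing $f$. Let $\tilde u$ be the extension of its restriction to $[t_0,t_1]$, with associated process $\tilde\cL$. On $[t_1,T]$, the difference $u-\tilde u$ is a solution with zero initial state and forcing $f$. Hence $\|u-\tilde u\|\le B_{t_1}\|f\|$ and $\|\cL-\tilde\cL\|\le CB_{t_1}\|f\|$.

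On $[t_0,t_1]$, equation (\ref{eq}) gives $u'\tilde\cL\le u'(f+\tilde\cL-\cL)$. Taking expectations in (\ref{coer}) for $\tilde u$ at $s=t_0$, we find
$$\|\cN_{t_0}\|\le C(1+B_{t_1})(\|X_{t_0}\|+\|f\|).$$
This bounds $u$ on $[t_0,t_1]$ and also $\|X_{t_1}\|$. Statement (ii) at $t_1$ bounds the rest of $u$.

{\it Step 3: a solution with $X_{t_0}=1$.} Let $\mathcal V$ be the Hilbert space of adapted $u=\Pi u$ on $[t_0,t_1]$ with finite squared norm $\E\int_{t_0}^{t_1}(1+R)|u|^2ds$. Write $\cL[x,u]$ for the process (\ref{lin}) of the extended pair with $X_{t_0}=x$. The bilinear form $\E\int_{t_0}^{t_1}(Ru+\cL[0,u])'v\,ds$ is bounded on $\mathcal V$, and it is coercive by (\ref{coer}). The Lax--Milgram theorem yields $u\in\mathcal V$ such that
$$\E\int_{t_0}^{t_1}(Ru+\cL[1,u])'v\,ds=0\qquad\text{for all }v\in\mathcal V .$$
Take $v=(Ru+\Pi\cL[1,u])\id_{\{R\le j\}}$ and let $j\to\infty$. We see that the extended pair solves (\ref{eq}) on $[t_0,T]$ with $f=0$.

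{\it Step 4: positivity.} For this solution $u'\cL\le0$. Hence (\ref{coer}) gives $\cN_s\le C|X_s|$ and
\begin{equation}\label{rough}
X_s^2/(4N)\le p_sX_s\le CX_s^2,\qquad s\in[t_0,t_1].
\end{equation}
Decreasing $\delta$ once more, we obtain from (\ref{short}) a constant $C_2$ with
$$|\E_sX_{t_1}|\ge\tfrac12|X_s|,\qquad\E_sX_{t_1}^2\le C_2X_s^2 .$$
Let $P_s=\mathbb P(X_{t_1}\ne0\,|\,\cF_s)$. For fixed $s$, we have $P_s=0$ on $\{X_s=0\}$. On $\{X_s\ne0\}$, the Cauchy--Schwarz inequality gives $P_s\ge1/(4C_2)$.

Martingales of the Brownian filtration are continuous, so $P$ cannot cross this gap. Since $X_{t_0}=1$, it stays above $0$, and thus $X_{t_1}\ne0$ a.s. The martingale $\E_sX_{t_1}^2$ therefore never vanishes, and neither does $X$. So $X>0$ on $[t_0,t_1]$. Together with (\ref{rough}) and the positivity of $(\bar X,\bar u)$, this proves (i) at $t_0$.
\end{pf}

\section{Mean--Variance Equilibrium Strategies with a Random Interest Rate and General Risk Aversion}\label{s6}

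We now consider the criterion of \cite{BMZ},
\begin{equation}\label{mv}
J(t,x_t;u)=\tfrac12\mathrm{Var}_t(X_T)-\phi(x_t)\E_t[X_T],
\end{equation}
where the risk tolerance $\phi$ is the reciprocal of the risk aversion. This is (\ref{cost}) with $\lambda=1$, $\ell=c=0$, $g=x^2/2$ and $F=-y^2/2-\phi(x)y$. The case $\phi(x)=\mu_1x+\mu_2$ is that of \cite{HJZ12,HJZ17}.

A {\it regular market} is a collection $(T,d,r,\theta,b,\sigma,K)$ satisfying (A1) and (A4) for some $L$. The sets $K_s$ describe incompleteness and portfolio constraints, and $(b,\sigma)$ describes a random endowment.

\begin{theorem}\label{iff}
For a Lipschitz function $\phi:\R\to\R$, the following are equivalent.
\begin{itemize}
\item[(i)] $\phi$ is nondecreasing.
\item[(ii)] In every regular market, problem (\ref{state}), (\ref{mv}) has a unique equilibrium for each $x_0$, and this equilibrium is a Lipschitz function of $x_0$ with values in $\cH$.
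\end{itemize}
If $\phi$ is affine and strictly decreasing, there is a regular market in which an equilibrium exists for only one value of $x_0$.
\end{theorem}
\begin{pf}
Theorem \ref{main} shows that (i) implies (ii). If (i) fails, then $\phi$ has a negative derivative at some point $x_0$; call it $-\vartheta^{-2}$. Take
$$T=2,\quad d=1,\quad K=\R,\quad r=\sigma=0,\quad\theta_s=\vartheta\id_{\{s<1\}},\quad b_s=\vartheta\phi(x_0)W_1\id_{\{s\ge1\}} .$$
Here $a=1$ and $p=m$. By Theorem \ref{char}, a control is an equilibrium exactly when $dm=\theta\phi(X)dW$. In particular, $u=0$ is an equilibrium from $x_0$, and its state $X^0$ equals $x_0$ on $[0,1]$.

Suppose that (ii) holds, and let $(X^j,u^j)$ be the equilibrium pair from $x_0+1/j$. Along a subsequence, $ju^j$ converges weakly to some $w\in\cH$. Then $Y^j=j(X^j-X^0)$ converges weakly to the solution of
$$dY=w(\theta\,ds+dW),\qquad Y_0=1,$$
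and so do the terminal values and their martingale integrands. The processes $j[\phi(x_0+Y^j/j)-\phi(x_0)]+\vartheta^{-2}Y^j$ are bounded in $L^2$ and tend to zero in measure, hence weakly. Therefore $n_s=\E_sY_2$ satisfies
\begin{equation}\label{bad}
dn=-\vartheta^{-1}Y\,dW\ \text{ on }[0,1],\qquad n_1=Y_1 .
\end{equation}

We show that this is impossible. The process $e_s=n_s-sY_s$ satisfies $e_1=0$ and $de=-(\vartheta^{-1}Y+sw)(\vartheta\,ds+dW)$. By uniqueness for linear BSDEs, $e=0$. Hence $dn=-(\vartheta s)^{-1}n\,dW$ on $(0,1]$. Solving from time $s>0$ gives $\E|n_1|=\E|n_s|=s\,\E|Y_s|$, which tends to zero with $s$. So $Y_1=0$, and BSDE uniqueness gives $Y_0=0$, a contradiction.

If $\phi$ is affine and $X$ is an equilibrium state from $x\ne x_0$, then $Y=(X-X^0)/(x-x_0)$ satisfies (\ref{bad}) directly. This proves the last claim.
\end{pf}

Under (i), Theorem \ref{games} applies with rate $|\cP|^{1/2}$. If in addition $\phi(0)=0$ and $b=\sigma=0$, then $u=0$ is the equilibrium from zero wealth. By Theorem \ref{main}, equilibrium wealth then stays strictly positive whenever $x_0>0$.

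We next show that (A4) cannot be omitted, even in the complete market of \cite[Section 5]{HJZ17}. The construction uses a rotating stochastic exponential, a device due to \'Emery; see \cite{JZ} for its role in linear BSDE systems.

\begin{theorem}\label{nonuniq}
Let $\phi(x)=\mu_1x$ with $\mu_1>0$, and let $T=2$, $d=1$, $K=\R$, $b=\sigma=0$. There are adapted processes $r$ and $\theta$, each taking at most three values, such that for every $x_0$ the set of equilibria contains a line. The value $J(0,x_0;\cdot)$ is unbounded on this line.
\end{theorem}
\begin{pf}
{\it The market.} Let $v_-=17\pi/12$ and $v_+=25\pi/12$, so that $\cot v_\pm=2\pm\sqrt3$. Let $V$ be the process $2\pi+\int_0^s(1-v)^{-1/2}dW_v$, stopped when it leaves $(v_-,v_+)$. This happens before time $1$ a.s. Since $\sqrt2\,\pi/3<\pi/2$, the cosine in the local martingale $e^{\langle V\rangle}\cos(\sqrt2(V-7\pi/4))$ is bounded below by a positive constant. Hence
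\begin{equation}\label{expm}
\E\,e^{\langle V\rangle_1}<\infty .
\end{equation}

Put $r=\theta=0$ on $[0,1)$. On $[1,2]$ let $r=\log(\mu_1V_1/200)$, and let $\theta\ge0$ be the function of $V_1$ for which the solution of
$$\dot H+rH+\mu_1\theta^2=0,\qquad H_2=1,$$
satisfies $H_1=\mu_1/(V_1\cot V_1-1)$. Such a $\theta$ exists because $H_1=e^r+\mu_1\theta^2\int_0^1e^{rv}dv$ and $0<v_\pm(v_\pm\cot v_\pm-1)<200$.

We have $a=\mu_1V/200$ on $[0,1]$. So $\nu$ is bounded on $[0,s]$ for every $s<1$, and it vanishes on $[1,2]$. By the remark after Theorem \ref{char}, every $u\in\cH$ for which
$$\Lambda=\theta p+k-a\eta(m+\mu_1X)=0\quad a.e.$$
is an equilibrium.

{\it Reduction to $[0,1]$.} Let $X_1$ be any square-integrable $\cF_1$-measurable variable. On $[0,1]$ let $u$ replicate it from $\E X_1$, and on $[1,2]$ let $u=\mu_1\theta X/H$. On $[1,2]$ we have $d(HX)=\mu_1\theta X\,dW$. Hence $m=HX$, $p=am$, $k=a\mu_1\theta X$ and $\Lambda=0$ there.

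On $[0,1]$, $p$ is the martingale with $p_1=a_1H_1X_1$, and
$$m_s+\mu_1X_s=\E_s[(H_1+\mu_1)X_1]=\frac{200}{\mu_1}\,\E_s[p_1\cot V_1].$$
Thus $\Lambda=0$ on $[0,1]$ if and only if
\begin{equation}\label{rot}
dp_s=\E_s[p_1\cot V_1]\,dV_s .
\end{equation}
Every square-integrable martingale solving this linear equation therefore gives an equilibrium, with $X_1=p_1/(a_1H_1)$.

{\it Two solutions.} By (\ref{expm}), $e^{\langle V\rangle/2}\sin V$ and $e^{\langle V\rangle/2}\cos V$ are square-integrable martingales. It follows that $p^{(1)}=e^{\langle V\rangle/2}\sin V$ solves (\ref{rot}).

Next, the function
$$\beta\mapsto\beta^{-1}\big[\mathrm{artanh}((2+\sqrt3)/\beta)-\mathrm{artanh}((2-\sqrt3)/\beta)\big]$$
is continuous on $(2+\sqrt3,\infty)$ with limits $\infty$ and $0$, so it takes the value $v_+-v_-$. Hence there are $\beta$ and $v_0$ with $\beta\tanh(\beta(v_\pm-v_0))=\cot v_\pm$. The bounded martingale $p^{(2)}=e^{-\beta^2\langle V\rangle/2}\cosh(\beta(V-v_0))$ then also solves (\ref{rot}).

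Since $p^{(2)}>0$, it corresponds to a positive initial wealth. A multiple of it therefore gives an equilibrium $u$ from any $x_0$. Since $p_1^{(1)}$ takes both signs, the two solutions are linearly independent. So some nonzero combination gives a pair $(X^0,u^0)$ with $X_0^0=0$, and $u+y\,u^0$ is an equilibrium from $x_0$ for every $y\in\R$. The variable $X_1^0$ is nonzero with mean zero, and $X_2^0$ has the same sign as $X_1^0$. Hence $\mathrm{Var}(X_2^0)>0$, and $J(0,x_0;u+y\,u^0)\to\infty$ as $|y|\to\infty$.
\end{pf}

\section{Concluding Remarks}\label{s7}

For the wealth equation (\ref{state}) under (A1)--(A5), open-loop equilibria exist, are unique, and are the limits of the games they are meant to describe. None of this requires an LQ structure. This answers the question raised at the end of \cite{HJZ17} for a class that contains the mean--variance model of that paper.

The results do not cover vector states, controls that act only on the drift, or unbounded coefficients such as those of the Vasicek and Heston models. Nor do they contain the theorem of \cite{HJZ17} for deterministic coefficients, which allows the state in the diffusion coefficient. Appendix B shows that existence can fail when such a term is added. Finally, (A4) is not always necessary: it is not needed for constant risk aversion in a complete market \cite{Wang}. The exact condition on the interest rate that separates Theorem \ref{main} from Theorem \ref{nonuniq} remains to be found.

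\appendix
\section{Derivation of (\ref{M})}

Put $\alpha=u/X$. From (\ref{a}) and (\ref{diag}),
$$\frac{dp}p=\Big[-r-\frac Q{aM}+\frac qp\Big]ds+\frac{k'}pdW,\qquad\frac{d(aX)}{aX}=\eta'\alpha\,ds+(\nu+\alpha)'dW .$$
Since $z=k/p-\nu-\alpha$, the quotient rule gives
\begin{equation}\label{A1}
\frac{dM}M=\Big[-r-\frac Q{aM}+\frac qp-\alpha'(\eta+z)\Big]ds+z'(dW-\nu\,ds).
\end{equation}
Next, $\cL/p=\alpha+z+(\gamma-\mu/M)\eta$. Divide (\ref{eq}), with $f=0$, by $p$ and use $\alpha=\Pi\alpha$. This yields
$$\Big(1+\frac R{aM}\Big)\alpha=-\Pi\Big[z+\Big(\gamma-\frac\mu M\Big)\eta\Big],\qquad\text{that is,}\qquad\alpha=\Pi(\chi\eta-\zeta z).$$
Hence
$$\alpha'(\eta+z)=\chi|\Pi\eta|^2+(\chi-\zeta)z'\Pi\eta-\zeta|\Pi z|^2 .$$
Substituting in (\ref{A1}) and absorbing the middle term into $d\tilde W$ gives the first equation of (\ref{M}). The second follows by It\^o's formula.

\section{An Example with the State in the Diffusion}

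Take $d=1$, $T=\log2$, no constraint, and
$$dX=u\,ds+(u-X)dW,\qquad J(t,x_t;u)=\tfrac12\E_t[X_T^2]-(\E_t[X_T])^2 .$$
The objective satisfies (A2), (A3) and (A5). By \cite[Theorem 3.5]{HJZ17}, $u$ is an equilibrium if and only if $p-2m+k=0$ a.e., where $m_s=\E_sX_T$, $dp=k\,ds+k\,dW$ and $p_T=X_T$.

Suppose that $u$ is an equilibrium, and let $\varphi(s)=2-e^{T-s}$. The process $p-\varphi m$ has drift $-(p-\varphi m)$ and vanishes at $T$, so $p=\varphi m$. Therefore $dm=\varphi^{-1}(2-\varphi)m\,dW$ on $(0,T]$. Since $\E m_s^2\ge m_0^2$ and $\int_0^T\varphi^{-2}ds=\infty$, square integrability forces $m_0=0$. Then $\E|m_T|=\E|m_s|\to0$ as $s\downarrow0$, so $X_T=0$. Uniqueness for linear BSDEs gives $x_0=0$. Thus there is no equilibrium when $x_0\ne0$.

\end{document}
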